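\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A short proof of the risk bound for high-dimensional mixed-frequency IV regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of \citet{babii}, which bounds the mean-integrated squared error of the Tikhonov estimator in the mixed-frequency IV regression. We write the first-order condition as two equations in the slope and the scaled residual. Subtracting the population equations from the sample equations, squaring, and adding controls the whole sampling error, because the cross terms cancel. No resolvent expansion and no spectral estimate for the sample operator are needed. The bound holds for every sample size and regularization parameter, and it is at most half of the original one. The same lemma gives the infill theorem under a weaker condition on the grid.
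\end{abstract}

{\footnotesize
\noindent\textbf{Keywords}: mixed-frequency data, instrumental variables, Tikhonov regularization, estimated operator, augmented system.

\noindent\textbf{JEL Classifications}: C14, C22, C26\par}

\section{Introduction}

An outcome recorded once a day often depends on the whole intraday path of an endogenous variable, such as a price. \citet{babii} showed that the slope function in such a regression can be recovered with an instrument that is also recorded only once a day. The slope solves an ill-posed equation $K\beta=r$, in which both $K$ and $r$ must be estimated. His main result, Theorem~3.1, says that the Tikhonov estimator has mean-integrated squared error of order $1/(\alpha T)+\alpha^{2\gamma}$. Here $T$ is the sample size, $\alpha$ is the regularization parameter, and $\gamma\in(0,1]$ measures the regularity of $\beta$.

In this paper, we give a simpler proof of that theorem. The difficulty is that the estimator $(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r$ depends nonlinearly on the estimated operator $\hat K$. If the scaled residual is kept as a second unknown, the first-order condition becomes a system in which $\hat K$ and $\hat K^*$ each appear once, with opposite signs. Squaring and adding is then enough to bound the error of this system.

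\paragraph{Contribution and related literature.}
Three lines of work are relevant. First, \citet{babii} splits the error into four terms, verifies the split by a resolvent calculation, and maximizes four functions over the spectra of $\hat K^*\hat K$ and $K^*K$. The source condition enters three of the four terms, and the estimates change form at $\gamma=1/2$. \citet{babiiflorens} obtain a bound of the same shape in nonidentified models. \citet{bennett} use strong convexity to analyze a different, adversarial, Tikhonov estimator.

Second, Tikhonov regularization with a noisy operator is a classical deterministic problem, see \citet{tautenhahn}, and the order of our stability bound is known there. The shortest earlier route to the theorem that we know of can be extracted from \citet[Lemma~1 and the proof of Proposition~1]{hamarik}. It already confines the source condition to the bias. It separates the data error from the operator error, expands the difference of the two resolvents, and splits $\hat K^*\hat K-K^*K$ into two products. It then applies operator-norm bounds for $(\alpha I+A^*A)^{-1}$ and $(\alpha I+A^*A)^{-1}A^*$, with both $A=K$ and $A=\hat K$. Lemma~\ref{lem} below replaces all of these steps by one sum of squares and one comparison of values of the criterion.

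Lastly, our tools come from numerical analysis. Treating the residual as an unknown is the augmented-system method of \citet{bjorck}, whose scaled, regularized form is studied by \citet{saunders}. The cancellation of cross terms is the one behind the a posteriori error equality of \citet{anjam}, a relative of the identity of \citet{prager}. Neither device is ours. Our contribution is the proof obtained by applying this cancellation to the sample system at the population solution, together with its consequence for discretely observed data. The remaining ingredients, the variance of a sample mean and the regularization bias, are standard and also appear in \citet{babii}. We prove both.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:tikhonov} defines the estimator and states the results, and Section~\ref{sec:conclusions} concludes. The appendix contains complete proofs.

\section{Mixed-frequency IV regression}\label{sec:model}

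\subsection{The model}

Let $Y_t\in\R$ be an outcome, let $Z_t=\{Z_t(s):s\in S\}$ be a process indexed by $S\subset\R^d$, and let $W_t\in\R^q$ be an instrument. For an unknown $\beta\in L_2(S)$, they satisfy
\[
Y_t=\int_S\beta(s)Z_t(s)\dx s+U_t,\qquad \E[U_t|W_t]=0,\qquad t=1,\dots,T.
\]

\subsection{Identification}

Fix a real instrument function $\Psi(u,w)$ and put
\[
X_t^{(1)}(u)=Y_t\Psi(u,W_t),\qquad X_t^{(2)}(s,u)=Z_t(s)\Psi(u,W_t).
\]
Under Assumption~\ref{as:data} below, these $L_2$-valued variables have finite second moments, and their means $r=\E X_t^{(1)}$ and $k=\E X_t^{(2)}$ do not depend on $t$. Multiplying the model by $\Psi(u,W_t)$ and taking expectations gives, by Fubini's theorem,
\[
r=K\beta,\qquad\text{where}\quad (Kb)(u)=\int_S b(s)k(s,u)\dx s.
\]
The kernel $k$ is square-integrable, so $K$ is compact.

\citet{babii} also assumes linear completeness, that is, $\E[\langle Z_t,b\rangle|W_t]=0$ only for $b=0$. We do not use this condition. Assumption~\ref{as:source} below already makes $\beta$ the unique solution orthogonal to the null space of $K$, cf.\ \citet{babiiflorens}.

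\section{Tikhonov regularization}\label{sec:tikhonov}

\subsection{Estimator}

Fix $\alpha>0$. It is convenient to name the Tikhonov solution together with its residual.

\begin{definition}
Let $A:\mathcal E\to\mathcal F$ be a bounded linear operator between real Hilbert spaces and let $y\in\mathcal F$. The Tikhonov pair $(b,e)$ of $(A,y)$ is
\[
b=\argmin_{\phi\in\mathcal E}\left\{\|A\phi-y\|^2+\alpha\|\phi\|^2\right\},\qquad e=\frac{y-Ab}{\sqrt\alpha}.
\]
\end{definition}

The criterion is a continuous, strongly convex quadratic. It therefore has a unique minimizer, characterized by $\alpha b=A^*(y-Ab)$. Equivalently, $(b,e)$ is the unique solution of
\begin{equation}\label{eq:system}
\sqrt\alpha\,b-A^*e=0,\qquad Ab+\sqrt\alpha\,e=y.
\end{equation}

Let $\hat r=T^{-1}\sum_{t=1}^TX_t^{(1)}$ and $\hat k=T^{-1}\sum_{t=1}^TX_t^{(2)}$, and let $\hat K$ be the integral operator with kernel $\hat k$. The estimator
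\[
\hat\beta=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r
\]
is the first component of the Tikhonov pair of $(\hat K,\hat r)$.

\subsection{Statistical properties}

The next two conditions are Assumptions~3.1 and~3.2 of \citet{babii}. The first limits serial dependence.

\begin{assumption}\label{as:data}
For $i=1,2$, the $L_2$-valued process $(X_t^{(i)})_{t\in\Z}$ is covariance stationary: $\E\|X_t^{(i)}\|^2<\infty$, the mean is constant, and the autocovariances depend only on the lag. Moreover,
\[
\eta_i=\sum_{h\in\Z}\int|c_h^{(i)}(x)|\dx x<\infty,\qquad\text{where}\quad c_h^{(i)}(x)=\operatorname{Cov}\big(X_h^{(i)}(x),X_0^{(i)}(x)\big).
\]
\end{assumption}

The second is the source condition.

\begin{assumption}\label{as:source}
For some $\gamma\in(0,1]$ and $R>0$, we have $\beta=(K^*K)^\gamma\psi$ with $\|\psi\|^2\le R$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:source}, for all $\alpha>0$ and $T\ge1$,
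\[
\E\|\hat\beta-\beta\|^2\le\frac{4(\eta_1+\eta_2\|\beta\|^2)}{\alpha T}+2R\alpha^{2\gamma}.
\]
\end{theorem}

For comparison, Theorem~3.1 of \citet{babii} states that
\[
\E\|\hat\beta-\beta\|^2\le C\left(\frac1{\alpha T}+\frac{\alpha^{2\gamma}+\alpha^{2\gamma\wedge1}}{\alpha T}+\alpha^{2\gamma}\right),
\]
where $C$ is read from the explicit bound in his Eq.~(A.2),
\[
\frac{8(\eta_1+\eta_2\|\beta\|^2)}{\alpha T}
+\frac{4R\eta_2}{\alpha T}\left(\alpha^{2\gamma}+\alpha^{2\gamma\wedge1}\|K^*K\|_\infty^{(2\gamma-1)\vee0}\right)+4R\alpha^{2\gamma}.
\]
Theorem~\ref{thm:main} halves the outer terms and removes the middle one, so it implies the original theorem with its original constant. Taking $\alpha\sim T^{-1/(2\gamma+1)}$ gives the rate $T^{-2\gamma/(2\gamma+1)}$.

\subsection{Infill asymptotics}

Now let $S=[0,1]$, and suppose that $Z_t$ is recorded only on a grid $0=s_0\le s_1<\dots<s_m=1$ with mesh $\Delta_m=\max_j(s_j-s_{j-1})$. Following \citet{babii}, define $\hat\beta_m\in C[0,1]$ by
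\begin{equation}\label{eq:discrete}
(\alpha I+\hat K^*\hat K_m)\hat\beta_m=\hat K^*\hat r,\qquad
(\hat K_m\phi)(u)=\sum_{j=1}^m\phi(s_j)\hat k(s_j,u)(s_j-s_{j-1}).
\end{equation}

\begin{assumption}\label{as:grid}
There are constants $\kappa\in(0,1)$ and $L,\bar\Psi<\infty$ such that (i) $|Z_t(s)-Z_t(s')|\le L|s-s'|^\kappa$ for all $t,s,s'$; (ii) $\sup_w\|\Psi(\cdot,w)\|^2\le\bar\Psi$; (iii) $\Delta_m^{2\kappa}=O(\alpha\wedge T^{-1})$ as $\alpha\to0$ and $T\to\infty$.
\end{assumption}

Parts (i) and (ii) are taken from Assumption~3.3 of \citet{babii}. Part (iii) is weaker than his requirement $\Delta_m^{2\kappa}=O(\alpha^2/T)$. The next result therefore contains his Theorem~3.2.

\begin{theorem}\label{thm:infill}
Under Assumptions~\ref{as:data}, \ref{as:source}, and~\ref{as:grid}, Eq.~\eqref{eq:discrete} has a unique solution in $C[0,1]$, and
\[
\E\|\hat\beta_m-\beta\|^2=O\left(\frac1{\alpha T}+\alpha^{2\gamma}\right).
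\]
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

Once the residual is treated as an unknown, the sampling error of the mixed-frequency IV estimator can be bounded directly from the first-order conditions. Spectral theory and the source condition are needed only once, for the population bias. The argument also bounds the error in the residual, and this gives the infill rate on a coarser grid.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{center}
{\LARGE\textbf{APPENDIX}}
\end{center}

\section{Proofs}

\paragraph{Notation:}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert space norms and inner products, and $\|A\|_\infty=\|A^*\|_\infty$ for the operator norm. By the Cauchy--Schwarz inequality, the operator norm of an integral operator is at most the $L_2$ norm of its kernel. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Throughout, $(\beta_\alpha,e_\alpha)$ is the Tikhonov pair of $(K,r)$, where $r=K\beta$.

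\medskip
Both theorems rest on one deterministic lemma.

\begin{lemma}\label{lem}
Let $A$ be any bounded linear operator between the same spaces as $K$, let $y$ be any element of the target space, and let $(b,e)$ be the Tikhonov pair of $(A,y)$. Then
\[
\|b-\beta_\alpha\|^2+\|e-e_\alpha\|^2\le\frac2\alpha\left(\|y-r\|^2+\|\beta\|^2\|A-K\|_\infty^2\right).
\]
\end{lemma}

\begin{proof}
Put $f=b-\beta_\alpha$, $g=e-e_\alpha$, and $D=A-K$. Subtracting the system \eqref{eq:system} for $(K,r)$ from the one for $(A,y)$ gives
\[
\sqrt\alpha\,f-A^*g=D^*e_\alpha,\qquad Af+\sqrt\alpha\,g=y-r-D\beta_\alpha.
\]
Take squared norms and add. The cross terms $-2\sqrt\alpha\langle f,A^*g\rangle$ and $2\sqrt\alpha\langle Af,g\rangle$ cancel. Dropping $\|A^*g\|^2+\|Af\|^2$ on the left, we obtain
\begin{align*}
\alpha\left(\|f\|^2+\|g\|^2\right)&\le\|D^*e_\alpha\|^2+\|y-r-D\beta_\alpha\|^2\\
&\le2\|y-r\|^2+2\|D\|_\infty^2\left(\|e_\alpha\|^2+\|\beta_\alpha\|^2\right).
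\end{align*}
The population criterion equals $\alpha\|e_\alpha\|^2+\alpha\|\beta_\alpha\|^2$ at its minimizer $\beta_\alpha$, and it equals $\alpha\|\beta\|^2$ at $\beta$. Hence
\begin{equation}\label{eq:min}
\|e_\alpha\|^2+\|\beta_\alpha\|^2\le\|\beta\|^2,
\end{equation}
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expanding the square and using Fubini's theorem and Assumption~\ref{as:data},
\begin{equation}\label{eq:var}
\E\bigg\|\frac1T\sum_{t=1}^T\big(X_t^{(i)}-\E X_t^{(i)}\big)\bigg\|^2
=\frac1{T^2}\sum_{t,t'=1}^T\int c^{(i)}_{t-t'}(x)\dx x\le\frac{\eta_i}T.
\end{equation}
Thus $\E\|\hat r-r\|^2\le\eta_1/T$ and $\E\|\hat K-K\|_\infty^2\le\E\|\hat k-k\|^2\le\eta_2/T$. Lemma~\ref{lem} with $(A,y)=(\hat K,\hat r)$ now gives
\[
\E\|\hat\beta-\beta_\alpha\|^2\le\frac{2(\eta_1+\eta_2\|\beta\|^2)}{\alpha T}.
\]

For the bias, take an orthonormal basis $(\varphi_j)$ of eigenvectors of the compact operator $K^*K$, with eigenvalues $\lambda_j\ge0$. The first-order condition reads $(\alpha I+K^*K)(\beta-\beta_\alpha)=\alpha\beta$. By Assumption~\ref{as:source} and the inequality $\alpha^{1-\gamma}\lambda_j^\gamma\le\alpha\vee\lambda_j\le\alpha+\lambda_j$,
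\begin{equation}\label{eq:bias}
\|\beta_\alpha-\beta\|^2=\sum_j\bigg(\frac{\alpha\lambda_j^\gamma}{\alpha+\lambda_j}\bigg)^2\langle\psi,\varphi_j\rangle^2\le R\alpha^{2\gamma}.
\end{equation}
The theorem follows from $\|\hat\beta-\beta\|^2\le2\|\hat\beta-\beta_\alpha\|^2+2\|\beta_\alpha-\beta\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infill}]
For $s\in(s_{j-1},s_j]$, put $\tilde k(s,u)=\hat k(s_j,u)$ and, for continuous $\phi$, put $(P\phi)(s)=\phi(s_j)$. Let $\tilde K$ be the integral operator with kernel $\tilde k$, and let $(\tilde\beta,\tilde e)$ be the Tikhonov pair of $(\tilde K,\hat r)$. Assumption~\ref{as:grid}~(i) and~(ii) give
\[
\|\hat k(s,\cdot)-\hat k(s',\cdot)\|\le L\bar\Psi^{1/2}|s-s'|^\kappa.
\]
Hence $(\hat K^*e)(s)=\langle\hat k(s,\cdot),e\rangle$ is continuous in $s$ for every $e$, and
\[
\|\tilde K-\hat K\|_\infty\le\epsilon,\qquad\text{where}\quad\epsilon=L\bar\Psi^{1/2}\Delta_m^\kappa.
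\]
By construction, $\hat K_m=\tilde KP$ and $P\hat K^*=\tilde K^*$.

A continuous function $b$ solves Eq.~\eqref{eq:discrete} if and only if, for some $e$,
\[
\sqrt\alpha\,b=\hat K^*e,\qquad\tilde KPb+\sqrt\alpha\,e=\hat r.
\]
If these equations hold, applying $P$ to the first shows that $(Pb,e)$ solves the system \eqref{eq:system} for $(\tilde K,\hat r)$, so $e=\tilde e$. Conversely, $b=\hat K^*\tilde e/\sqrt\alpha$ has $Pb=\tilde\beta$ and so satisfies both equations with $e=\tilde e$. The unique solution is therefore
\[
\hat\beta_m=\frac{\hat K^*\tilde e}{\sqrt\alpha}=\tilde\beta+\frac{(\hat K-\tilde K)^*\tilde e}{\sqrt\alpha}.
\]

Let $\rho=(\|\tilde\beta-\beta_\alpha\|^2+\|\tilde e-e_\alpha\|^2)^{1/2}$. By Eq.~\eqref{eq:min}, $\|\tilde e\|\le\|\beta\|+\rho$. Together with Eq.~\eqref{eq:bias}, this gives
\begin{equation}\label{eq:infill}
\|\hat\beta_m-\beta\|\le\frac\epsilon{\sqrt\alpha}\left(\|\beta\|+\rho\right)+\rho+\sqrt R\,\alpha^\gamma.
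\end{equation}
Lemma~\ref{lem} with $(A,y)=(\tilde K,\hat r)$ and Eq.~\eqref{eq:var} yield
\[
\E\rho^2\le\frac2\alpha\left(\frac{\eta_1}T+2\|\beta\|^2\Big(\frac{\eta_2}T+\epsilon^2\Big)\right).
\]
Under Assumption~\ref{as:grid}~(iii), $\epsilon^2/\alpha$ is both $O(1)$ and $O(1/(\alpha T))$. In particular, $\E\rho^2=O(1/(\alpha T))$. Squaring Eq.~\eqref{eq:infill} and taking expectations completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Anjam and Pauly(2015)]{anjam}
Anjam, I. and D. Pauly (2015). Functional a posteriori error control for conforming mixed approximations of coercive problems with lower order terms. arXiv:1512.08462.

\bibitem[Babii(2020)]{babii}
Babii, A. (2020). High-dimensional mixed-frequency IV regression. arXiv:2003.13478.

\bibitem[Babii and Florens(2017)]{babiiflorens}
Babii, A. and J.-P. Florens (2017). Is completeness necessary? Estimation in nonidentified linear models. arXiv:1709.03473.

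\bibitem[Bennett et~al.(2023)]{bennett}
Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

\bibitem[Bj\"orck(1967)]{bjorck}
Bj\"orck, \AA. (1967). Iterative refinement of linear least squares solutions I. \emph{BIT} 7, 257--278.

\bibitem[H\"amarik et~al.(2018)]{hamarik}
H\"amarik, U., U. Kangro, S. Kindermann, and K. Raik (2018). Semi-heuristic parameter choice rules for Tikhonov regularisation with operator perturbations. arXiv:1807.05042.

\bibitem[Prager and Synge(1947)]{prager}
Prager, W. and J. L. Synge (1947). Approximations in elasticity based on the concept of function space. \emph{Quarterly of Applied Mathematics} 5, 241--269.

\bibitem[Saunders(1995)]{saunders}
Saunders, M. A. (1995). Solution of sparse rectangular systems using LSQR and CRAIG. \emph{BIT Numerical Mathematics} 35, 588--604.

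\bibitem[Tautenhahn(2008)]{tautenhahn}
Tautenhahn, U. (2008). Regularization of linear ill-posed problems with noisy right hand side and noisy operator. \emph{Journal of Inverse and Ill-Posed Problems} 16, doi:10.1515/JIIP.2008.027.

\end{thebibliography}

\end{document}
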